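# Noise recovery for irregularly sampled CARMA processes and the behaviour of the innovation weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrazzano and Fuchs (2013) showed that the standardised innovations of an equidistantly sampled invertible CARMA$(p,q)$ process, multiplied by the square root of the time step, add up to the driving Lévy process in the high-frequency limit. We determine all sampling schemes for which this remains true. For $p-q=1$ every scheme works. For $p-q\ge2$ a scheme works if and only if the total variation of its sequence of time steps tends to zero, which excludes, for instance, Poisson sampling. We bound the error from both sides and find its exact worst-case limit. We also construct weights, depending only on the sampling times and on $p-q$, that recover the noise on every scheme. No assumption on mesh ratios is made.

*Keywords:* CARMA process, high-frequency data, irregular sampling, innovations, noise recovery, B-splines.

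## 1 Introduction

Continuous-time autoregressive moving average (CARMA) models are often chosen because the data are unequally spaced. They are then usually fitted and checked through their standardised one-step prediction errors $\varepsilon_i$ (Jones, 1981; Kelly et al., 2014). It is natural to regard these as normalised increments of the driving Lévy process $L$, and thus to estimate $L$ by
$$\bar L_t:=\sum_{0<t_i\le t}\sqrt{\Delta_i}\,\varepsilon_i,\qquad \Delta_i:=t_i-t_{i-1},\tag{1.1}$$
where the $t_i$ are the sampling times.

For equidistant times this was justified by Ferrazzano and Fuchs (2013), building on Brockwell et al. (2013). They proved that $\bar L_t\to L_t$ in $L^2$ exactly when the model is invertible, and they stressed that the orders $p$ and $q$ do not enter (1.1). Later work has treated equidistant high-frequency sampling of multivariate models (Kevei, 2018) and invertibility under continuous observation (Sauri, 2015). For irregular sampling there are results on Fourier transforms (Fechner and Stelzer, 2018) and on parameter estimation (Bosserhoff et al., 2026). It does not seem to have been asked *for which sampling times* (1.1) recovers the noise.

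In this paper we answer that question. For an invertible model with $m:=p-q\ge2$ and schemes whose mesh tends to zero,
$$\bar L_t\overset{L^2}{\to}L_t\quad\Longleftrightarrow\quad\sum_{0<t_i\le t}|\Delta_i-\Delta_{i-1}|\to0 .$$
The largest possible limit of the mean squared error is $2t(1-\sqrt{2m-1}/m)$. The estimator can always be repaired by replacing $\sqrt{\Delta_i}$ with the integral $w_i$ of a certain orthonormal spline of order $m$. These weights are asymptotically unique. Hence weights that serve all orders at once exist only for the schemes just described.

The main work lies in showing that no irregular pattern of time steps, for any $m\ge2$, can make $w_i$ close to $\sqrt{\Delta_i}$. We prove that $w_i^2$ is a convex combination of $\Delta_i,\Delta_{i-1},\dots$ with exponentially decaying coefficients. If $w_i^2\approx\Delta_i$, the time steps therefore form an almost harmonic function of a Markov chain, and a coupling shows that they vary slowly.

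Section 2 fixes the setting and collects facts on splines. The recovery results are stated in Section 3 and illustrated for $p-q=2$. Section 4 studies the weights. The appendix contains the reduction from CARMA processes to splines and two auxiliary results.

## 2 Preliminaries

### 2.1 Finite-variance CARMA processes

Let $L$ be a two-sided Lévy process with $\mathbb EL_1=0$ and $\mathbb EL_1^2=1$. Let $a$ and $b$ be real monic polynomials of degrees $p>q$ without common zeroes.

**Assumption 1.** All zeroes of $a$ have negative real part, and $b$ has no zero on the imaginary axis.

The CARMA$(p,q)$ process is $Y_t=\int g(t-x)\,dL_x$, where $g$ vanishes on $(-\infty,0]$ and has Laplace transform $\sigma b(z)/a(z)$ with $\sigma>0$. Standardised innovations do not depend on $\sigma$, so we take $\sigma=1$. The process is *invertible* if all zeroes of $b$ have negative real part. Throughout,
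$$m:=p-q,\qquad \kappa:=(2m-1)/m^2 .$$
On $(0,\infty)$ the kernel and its derivatives decay exponentially, and
$$g(0+)=\dots=g^{(m-2)}(0+)=0,\qquad g^{(m-1)}(0+)=1.\tag{2.1}$$
The map $h\mapsto\int h\,dL$ is an isometry on $L^2(\mathbb R)$. We write $\|\cdot\|$ for both $L^2$-norms.

### 2.2 Irregularly sampled CARMA processes

Fix $T>0$. A *scheme* is a locally finite set $\mathcal T\subset(-\infty,T]$ containing $0$. Its non-negative points are $0=t_0<t_1<t_2<\dots$. It is *$\delta$-fine* if every closed subinterval of $[-1/\delta,T]$ of length $\delta$ meets $\mathcal T$. This allows both an infinite past and a finite burn-in period. The negative sampling times need no names, and we set
$$t_j:=0,\qquad\Delta_j:=0\qquad\text{for }j\le0 .$$

For $i\ge1$ let $\hat Y_{t_i}$ be the projection of $Y_{t_i}$ onto the closed linear span of $\{Y_t:t\in\mathcal T,\ t<t_i\}$. The standardised innovations
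$$\varepsilon_i:=(Y_{t_i}-\hat Y_{t_i})/\|Y_{t_i}-\hat Y_{t_i}\|$$
are orthonormal. As in Ferrazzano and Fuchs (2013), they are computed from the true autocovariance function, whose estimation we do not discuss.

### 2.3 Properties of splines

The link between integrated white noise and splines is classical (Kimeldorf and Wahba, 1970; Wecker and Ansley, 1983). Put $k_t(x):=(t-x)_+^{m-1}$. Let $\Pi_n$ be the orthogonal projection of $L^2(0,T)$ onto $S_n:=\operatorname{span}\{k_{t_1},\dots,k_{t_n}\}$, and define
$$\varphi_n:=\frac{k_{t_n}-\Pi_{n-1}k_{t_n}}{\|k_{t_n}-\Pi_{n-1}k_{t_n}\|},\qquad w_n:=\int_0^{t_n}\varphi_n,\qquad P_n:=\int_0^{t_n}(1-\Pi_n1)^2 .$$
We set $w_n=P_n=0$ for $n\le0$. The *weights* $w_n$ depend only on $m$ and $t_1,\dots,t_n$. The variables $\int_0^T\varphi_n\,dL$ are the standardised innovations of the $(m-1)$-fold integral of $L$, so the weights can be computed with a Kalman filter. By Pythagoras' theorem,
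$$P_n=t_n-\sum_{i\le n}w_i^2,\qquad \Delta_n-w_n^2=P_n-P_{n-1}.\tag{2.2}$$
For $m=1$ we have $w_n=\sqrt{\Delta_n}$.

We refer to de Boor (2001) for the following facts. Let $s_j:=t_j-t_{j-m}$ and let
$$N_j(x):=s_j\,[t_{j-m},\dots,t_j](\cdot-x)_+^{m-1},\qquad x>0,$$
be the B-spline with support $[t_{j-m},t_j]$, the brackets denoting a divided difference. Then, on $(0,\infty)$,
$$N_1+\dots+N_j=\sum_{l=\max(1,j-m+1)}^{j}\frac{k_{t_l}}{\pi_{jl}},\qquad \pi_{jl}:=\prod_{\substack{j-m<i\le j\\ i\ne l}}(t_l-t_i).\tag{2.3}$$
In particular, $N_1,\dots,N_n$ is a basis of $S_n$.

When $n$ is fixed, $N_{n+1},\dots,N_{n+m-1}$ denote the further B-splines obtained by giving the knot $t_n$ multiplicity $m$. The $n+m-1$ functions $N_j$ are non-negative and sum to one on $(0,t_n)$. A linear combination of them has at most as many sign changes as its sequence of coefficients. Approximating $1$ by $N_1+\dots+N_n$ and using (2.2) gives
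$$P_n\le t_n-t_{n-m+1},\qquad w_n^2\le s_n.\tag{2.4}$$

We need one deep result, which rests on Shadrin's (2001) proof of de Boor's conjecture. By Theorem 1.2 of Passenbrunner and Shadrin (2014), the Gram matrix $G=(\langle N_l,N_j\rangle)_{l,j=1}^{n+m-1}$ satisfies
$$|(G^{-1})_{lj}|\le C\gamma^{|l-j|}/h_{lj}.\tag{2.5}$$
Here $h_{lj}$ is the length of the longest knot interval in the convex hull of the supports of $N_l$ and $N_j$. The constants $C$ and $\gamma\in(0,1)$ depend only on $m$.

**Lemma 2.1.** *On $(0,t_n)$ write $\varphi_n=\sum_{l\le n}\varphi_{nl}N_l$ and $1-\Pi_n1=\sum_{l<n+m}\rho_lN_l$. Then $\rho_l=1$ for $l>n$. For $l\le n$,*
$$|\varphi_{nl}|\le C\gamma^{n-l}s_l^{-1/2},\qquad|\rho_l|\le C\gamma^{n-l},$$
*where $C$ depends only on $m$.*

*Proof.* The first claim holds because $\Pi_n1\in S_n$. Let $f$ be either of the two functions. Then $\langle f,N_j\rangle=0$ for $j<n$, and $|\langle f,N_j\rangle|\le\|f\|\sqrt{s_n}$ for $j\ge n$. For $l\le n\le j$ we have $h_{lj}\ge\max(s_l,s_n)/m$. By (2.5), the $l$-th coefficient of $f$ is bounded by $C\gamma^{n-l}\|f\|\sqrt{s_n}/\max(s_l,s_n)$. It remains to use $\|\varphi_n\|=1$ and $P_n\le s_n$. ∎

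## 3 Noise recovery

Brockwell and Schlemm (2013) recover $L$ by numerical differentiation and integration within a specified model. They remark that their method should extend to non-uniform grids of vanishing mesh. For (1.1) there is an obstacle. When $Y$ is differentiable, $\varepsilon_i$ contains a substantial amount of noise from before $t_{i-1}$, a phenomenon discussed by Hansen and Sargent (1991). The weight of $\varepsilon_i$ should therefore depend on the earlier time steps as well. This suggests the estimator
$$\hat L_t:=\sum_{0<t_i\le t}w_i\,\varepsilon_i .$$
The following theorem is proved in the appendix.

**Theorem 3.1.** *Let Assumption 1 hold.*

*(i) If $Y$ is invertible, there is a constant $C_Y$, depending only on $a$, $b$ and $T$, such that every $\delta$-fine scheme satisfies*
$$\sup_{0\le t\le T}\|\hat L_t-L_t\|\le C_Y\sqrt\delta .$$

*(ii) If $Y$ is not invertible and $t>0$, then $L_t$ has positive distance from the closed linear span of $\{Y_s:s\le t\}$.*

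We measure the irregularity of a scheme by
$$R_t:=\sum_{0<t_i\le t}\big(\sqrt{\Delta_i}-\sqrt{\Delta_{i-1}}\big)^2 .$$

**Definition 3.2.** A sequence of schemes is *locally equidistant* on $[0,t]$ if $R_t\to0$.

By the Cauchy–Schwarz inequality,
$$R_t\le\sum_{0<t_i\le t}|\Delta_i-\Delta_{i-1}|\le2\sqrt{tR_t},$$
so this is the condition given in the introduction. Our main result is the following. It is proved in Section 4, together with Theorem 3.4 and Corollary 3.5.

**Theorem 3.3.** *Let Assumption 1 hold and let $t\in(0,T]$. If $Y$ is invertible and $m\ge2$, then every $\delta$-fine scheme satisfies*
$$c_m\sqrt{R_t}-C_Y\sqrt\delta\ \le\ \|\bar L_t-L_t\|\ \le\ C_m\sqrt{R_t}+C_Y\sqrt\delta,\tag{3.1}$$
*where $c_m,C_m>0$ depend only on $m$.*

*Along any sequence of $\delta$-fine schemes with $\delta\downarrow0$, we have $\bar L_t\to L_t$ in $L^2$ if and only if $Y$ is invertible and, in addition, $p-q=1$ or the schemes are locally equidistant on $[0,t]$.*

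The worst case is known exactly.

**Theorem 3.4.** *Let $Y$ be invertible and $t\in(0,T]$. Along any sequence of $\delta$-fine schemes with $\delta\downarrow0$,*
$$\limsup\ \mathbb E(\bar L_t-L_t)^2\le2t\Big(1-\frac{\sqrt{2m-1}}{m}\Big).$$
*The bound is attained as a limit by sampling in bursts, at the times $k\delta+j\delta^2\le T$ with $k\in\mathbb Z$ and $0\le j<m$.*

**Corollary 3.5.** *Consider $\delta$-fine schemes with $\delta\downarrow0$, each equipped with deterministic weights $v_i$.*

*(i) For invertible $Y$, we have $\sum_{0<t_i\le t}v_i\varepsilon_i\to L_t$ in $L^2$ if and only if $\sum_{0<t_i\le t}(v_i-w_i)^2\to0$.*

*(ii) Weights that achieve this for all invertible CARMA processes simultaneously exist if and only if the schemes are locally equidistant on $[0,t]$.*

**Remark 3.6.**

(i) Let $t_i=F(ih)$, where $F$ is an increasing, locally absolutely continuous bijection of $\mathbb R$ with $F(0)=0$. Translation is continuous in $L^1$, and applying this to $F'$ shows that these schemes are locally equidistant as $h\downarrow0$. A slowly varying sampling rate is thus harmless.

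(ii) Let the time steps be $h\xi_i$, where the $\xi_i$, $i\in\mathbb Z$, are positive, integrable, i.i.d. and independent of $L$. By the law of large numbers, almost surely,
$$R_t\to2t\,\operatorname{var}(\sqrt{\xi_1})/\mathbb E\xi_1\qquad\text{as }h\downarrow0 .$$
Hence, for $p-q\ge2$ and non-constant $\xi_1$, the estimator (1.1) is inconsistent for almost every realisation of the times. This covers Poisson sampling. It also covers an equidistant record whose observations are lost independently with a fixed probability.

**Example 3.7** ($p-q=2$). Let $m=2$. The innovation of $\int_0^{t_n}L_x\,dx$ has variance $\Delta_n^2P_{n-1}+\Delta_n^3/3$. Its covariance with $L_{t_n}$ is $\Delta_nP_{n-1}+\Delta_n^2/2$. Therefore
$$w_n^2=\frac{(P_{n-1}+\Delta_n/2)^2}{P_{n-1}+\Delta_n/3},\qquad P_n=\frac{\Delta_n(4P_{n-1}+\Delta_n)}{4(3P_{n-1}+\Delta_n)} .$$
The second formula is a contraction in $P_{n-1}$ with constant $1/4$.

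Suppose that the time steps alternate between $xh$ and $yh$. Then $P_n/h$ approaches a cycle $(P,P')$ with
$$12PP'+4x(P-P')=x^2,\qquad 12PP'+4y(P'-P)=y^2 .$$
Subtracting gives $P-P'=(x-y)/4$. By (2.2), $w_n^2/h$ alternates in the limit between $(3x+y)/4$ and $(x+3y)/4$. Theorem 3.1 now yields, for every invertible model with $p-q=2$,
$$\lim_{h\downarrow0}\mathbb E(\bar L_t-L_t)^2=2t\left(1-\frac{\sqrt{x(3x+y)}+\sqrt{y(x+3y)}}{2(x+y)}\right).$$
This vanishes only for $x=y$. As $y/x\to0$ it tends to the worst-case value $(2-\sqrt3)t$.

## 4 Behaviour of the weights

In this section $m\ge2$ until the final proofs, and constants depend only on $m$ unless stated otherwise. Our aim is the following deterministic inequality.

**Theorem 4.1.** *There are $c_m,C_m>0$ such that, for all $n$ and all $0<t_1<\dots<t_n$,*
$$c_m^2R_{t_n}\le\sum_{i=1}^n\big(w_i-\sqrt{\Delta_i}\big)^2\le C_m^2R_{t_n}.$$

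For $m\ge3$ the scalar recursion of Example 3.7 is not available, and we count zeroes instead. This is a standard technique for splines that vanish at their knots; see, e.g., Shadrin (2001).

Fix $n\ge1$. For $\alpha\in\mathbb R^n$ define on $[0,\infty)$
$$r:=1-\sum_{j=1}^n\alpha_jk_{t_j},\qquad u(t):=\int_0^tk_t(x)r(x)\,dx .$$
Then $u^{(m)}=(m-1)!\,r$ and $u^{(l)}(0)=0$ for $l<m$. The function $u$ is piecewise polynomial of degree at most $2m-1$ and of class $C^{2m-2}$.

On $(0,t_n)$ write $r=\sum_j\rho_jN_j$, so that $\rho_1=r(0)$ and $\rho_j=1$ for $j>n$. With $d_j:=\rho_{j+1}-\rho_j$ we have $1-r=\sum_{j\le n}d_j(N_1+\dots+N_j)$. Thus (2.3) gives
$$\alpha_l=\sum_{j=l}^{\min(n,l+m-1)}\frac{d_j}{\pi_{jl}},\qquad\operatorname{sgn}\pi_{jl}=(-1)^{j-l}.\tag{4.1}$$
We call $r$ *optimal* if $r=1-\Pi_n1$, that is, if $u(t_1)=\dots=u(t_n)=0$. We call it *degenerate* if $n\ge2$ and $r$ vanishes on $[0,t_{n-1}]$.

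**Lemma 4.2.** *Suppose that $u(t_1)=\dots=u(t_{n-1})=0$.*

*(i) If $r$ is not degenerate, then $u'$ has at most $n$ zeroes in $(0,\infty)$. If it has $n$, then $\operatorname{sgn}r(0)=(-1)^n$, $d_n>1$, and every term of the sum in (4.1) has sign $(-1)^{n-l}$.*

*(ii) If $r$ is not degenerate and $r(0)=0$, then $\operatorname{sgn}\alpha_l=(-1)^{n-l}$ for all $l$.*

*(iii) If $r$ is optimal, it is not degenerate. The positive zeroes of $u'$ are then $n$ points $z_j\in(t_{j-1},t_j)$, and $\operatorname{sgn}u'(t_l)=(-1)^{n-l}$. Between two consecutive zeroes, $|u'|$ first increases and then decreases.*

*Proof.* Suppose that $r$ vanishes on some $[t_{l-1},t_l]$. Since $r(t_n)=1$, we have $l<n$. On $[0,t_l]$ we then have $r=-\sum_{j<l}\alpha_jk_{t_j}$. The right-hand side is orthogonal to $r$, so $r=0$ on $[0,t_l]$. On the next interval $r$ is a multiple of $(x-t_l)^{m-1}$, and this multiple is zero if $u(t_{l+1})=0$. By induction, $r$ is degenerate. For optimal $r$, one more step would give $r(t_n)=0$. Hence an optimal $r$ is not degenerate, and a non-degenerate $r$ has finitely many zeroes.

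Let $r$ be non-degenerate. Write $Z$ for the number of positive zeroes of $u'$ and $\mathcal S$ for the number of sign changes. Since $u',\dots,u^{(m-1)}$ vanish at $0$, Rolle's theorem and the sign property of B-splines give
$$Z\le\mathcal S(u'')\le\dots\le\mathcal S(u^{(m)})=\mathcal S(r)\le\mathcal S(\rho_1,\dots,\rho_n,1)\le n.\tag{4.2}$$

If $Z=n$, then $\operatorname{sgn}\rho_j=(-1)^{n-j+1}$ for $j\le n$. Thus $\operatorname{sgn}d_j=(-1)^{n-j}$ and $d_n>1$, which proves (i).

In (ii) we have $\rho_1=0$, while $Z\ge n-1$ by Rolle's theorem. So $\rho_2,\dots,\rho_n,1$ alternate strictly. Again $\operatorname{sgn}d_j=(-1)^{n-j}$ for all $j\le n$, and (4.1) applies.

In (iii), $u'$ has a zero in each $(t_{j-1},t_j)$ and, by (4.2), no other positive zero. Hence the $t_l$ are the only positive zeroes of $u$, and they are simple. Since $u(t)\to\infty$ as $t\to\infty$, the signs of $u'(t_l)$ follow. Finally, $u''$ changes sign in each of the $n$ intervals $(z_{j-1},z_j)$, where $z_0:=0$. By (4.2) it does so exactly once in each. ∎

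For optimal $r$ we have $\alpha_n=w_n/\|k_{t_n}-\Pi_{n-1}k_{t_n}\|$, so the lemma shows that $w_n>0$. The next result makes this quantitative.

**Proposition 4.3.** *For all $n\ge1$,*
$$(1-\kappa)\Delta_n\le P_n\le(1-\kappa)(P_{n-1}+\Delta_n).\tag{4.3}$$
*In particular, $w_n^2\ge\kappa(P_{n-1}+\Delta_n)\ge\kappa P_n$ and $\Delta_n\le4P_n$.*

*Proof.* On $(t_{n-1},t_n)$ every element of $S_n$ is a multiple of $k_{t_n}$. The best approximation of $1$ by such a multiple has squared error $(1-\kappa)\Delta_n$ there. This proves the lower bound, and also the case $n=1$.

Let $n\ge2$. For $\beta\in\mathbb R$ put $r_\beta:=(I-\Pi_{n-1})(1-\beta k_{t_n})$, and let $u_\beta$ be the associated function. Lemma 4.2 applies to $r_\beta$, and $\alpha_n=\beta$. With
$$U:=\|k_{t_n}-\Pi_{n-1}k_{t_n}\|^2,\qquad V:=w_n\sqrt U,\qquad W:=P_{n-1}+\Delta_n,$$
we have $\int_0^{t_n}r_\beta^2=W-2V\beta+U\beta^2$ and $u_\beta(t_n)=V-U\beta$. Moreover,
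$$(t_n-x)\,r_\beta'(x)=\sum_{j\le n}\alpha_j\Big((m-1)k_{t_j}(x)+(t_n-t_j)\,\partial_tk_t(x)\big|_{t=t_j}\Big).$$
Multiply by $2r_\beta$ and integrate over $(0,t_n)$, by parts on the left-hand side. After rearranging,
$$(2m-1)U\beta^2-2mV\beta+W=t_nr_\beta(0)^2+2\sum_{j<n}(t_n-t_j)\,\alpha_j\,u_\beta'(t_j).\tag{4.4}$$
We look for a $\beta$ at which the right-hand side is not positive.

The function $r_0$ is optimal for $n-1$ points, and $r_{V/U}$ is optimal for $n$ points. So the affine function $\beta\mapsto r_\beta(0)$ has sign $(-1)^{n-1}$ at $0$ and sign $(-1)^n$ at $V/U$. Let $\beta^*\in(0,V/U)$ be its zero.

For $0\le\beta<\beta^*$, the function $r_\beta$ is not degenerate, and $u_\beta'$ has a zero in each $(t_{j-1},t_j)$ with $j<n$. A further zero at one of $t_1,\dots,t_{n-1}$ would give $r_\beta(0)$ the wrong sign, by Lemma 4.2(i). Hence each $u_\beta'(t_j)$ keeps the sign it has at $\beta=0$, and
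$$(-1)^{n-1-j}u_{\beta^*}'(t_j)\ge0,\qquad j<n.$$
If $r_{\beta^*}$ is degenerate, all these numbers vanish. Otherwise $\operatorname{sgn}\alpha_j=(-1)^{n-j}$ by Lemma 4.2(ii). In both cases (4.4) is non-positive at $\beta^*$.

The discriminant of the left-hand side is therefore non-negative, that is, $m^2V^2\ge(2m-1)UW$. This says $w_n^2\ge\kappa W$. Since $P_n=W-w_n^2$, the upper bound follows. For the last claim, note that $1-\kappa=(1-1/m)^2\ge1/4$. ∎

We now regard
$$\tau(t_1,\dots,t_n):=\|\Pi_n1\|^2=w_1^2+\dots+w_n^2$$
as a function of the sampling times. It is smooth on $\{0<t_1<\dots<t_n\}$ and homogeneous of degree one. We show that it increases when any observation is postponed. Qualitatively, this resembles the improvement theorem of Smith (1978) for Descartes systems. We need bounds that are uniform in the grid.

**Proposition 4.4.** *Let $r$ be optimal.*

*(i) We have $0<\partial\tau/\partial t_l\le C\gamma^{n-l}$ for $1\le l\le n$, and $\sum_l\partial\tau/\partial t_l=1-r(0)^2$.*

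*(ii) If $n\ge m$ and all ratios among $\Delta_{n-m+1},\dots,\Delta_n$ are at most $K$, then $\partial\tau/\partial t_{n-1}\ge c(m,K)>0$.*

*Proof.* (i) The number $\tau$ is the maximum over $\alpha$ of $2\int f-\|f\|^2$, where $f=\sum\alpha_jk_{t_j}$. Differentiating at the maximiser gives
$$\partial\tau/\partial t_l=2\alpha_lu'(t_l).$$
This is positive by Lemma 4.2. The sum over $l$ equals $2\int_0^{t_n}rr'=1-r(0)^2$.

The function $u$ vanishes at $t_1,\dots,t_n$, and to order $m$ at $0$. Hence, for the indices $j$ in (4.1),
$$u'(t_l)/\pi_{jl}=[t_{j-m+1},\dots,t_j,t_l]\,u=r(\xi)/m$$
for some $\xi\in[0,t_n]$. Lemma 2.1 gives $|r|\le C$ and $|d_j|\le C\gamma^{n-j}$. The upper bound now follows from (4.1).

(ii) By scaling, let the $m$ time steps lie in $[1/K,1]$. Here constants may also depend on $K$. Lemma 4.2(i) gives
$$|\alpha_{n-1}|\ge d_n/|\pi_{n,n-1}|\ge m^{1-m}.$$

Let $M_j$ be the maximum of $|u|$ on $[t_{j-1},t_j]$, which is attained at $z_j$. Since $u^{(m)}(t_n)=(m-1)!$, Markov's inequality for polynomials gives $M_n\ge c$. On $[t_{n-1},t_n]$, the function $u$ equals the continuation of its preceding polynomial piece plus a multiple of $(t-t_{n-1})^{2m-1}$. That multiple is determined by $u(t_n)=0$. Thus $M_n\le CM_{n-1}$.

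By Lemma 4.2(iii), $|u'|\le|u'(t_{n-1})|$ holds on at least one of $[z_{n-1},t_{n-1}]$ and $[t_{n-1},z_n]$. Both intervals have length at most one. Hence $|u'(t_{n-1})|\ge\min(M_{n-1},M_n)\ge c$. ∎

**Corollary 4.5.** *There are numbers $A_{nl}$, depending on the grid, such that*
$$w_n^2=\sum_{l=0}^nA_{nl}\Delta_l,\qquad\sum_{l=0}^nA_{nl}=1,\qquad0\le A_{nl}\le C\gamma^{n-l}.\tag{4.5}$$
*If $n>m$ and all ratios among $\Delta_{n-m},\dots,\Delta_n$ are at most $K$, then $A_{n,n-1}\ge c(m,K)$.*

*Proof.* For $\theta\in(0,1]$ let $t^\theta$ be the grid with points $t_{j-1}+\theta\Delta_j$, $1\le j\le n$. As $\theta\downarrow0$, the function $k_{\theta t_1}/\|k_{\theta t_1}\|$ tends weakly to zero in $L^2(0,T)$. The other generators tend to $k_{t_1},\dots,k_{t_{n-1}}$ in norm. The Gram matrix thus has an invertible block-diagonal limit, and $\tau(t^\theta)\to\tau(t_1,\dots,t_{n-1})$. Consequently
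$$w_n^2=\int_0^1\frac{d}{d\theta}\tau(t^\theta)\,d\theta=\sum_{l=1}^nA_{nl}\Delta_l,\qquad A_{nl}:=\int_0^1\frac{\partial\tau}{\partial t_l}(t^\theta)\,d\theta .$$
Let $A_{n0}$ be the average of $r(0)^2$ along this path. It is at most $C\gamma^n$ by Lemma 2.1, and $\Delta_0=0$. The time steps of $t^\theta$ are $(1-\theta)\Delta_{j-1}+\theta\Delta_j$, so Proposition 4.4 gives the remaining claims. ∎

*Proof of Theorem 4.1.* Write $x_i:=\sqrt{\Delta_i}$. The triangle inequality in $\ell^2$ with the weights $A_{il}$ gives
$$(w_i-x_i)^2\le\sum_{l<i}A_{il}(x_l-x_i)^2\le C\sum_{l<i}\gamma^{i-l}(i-l)\sum_{j=l+1}^i(x_j-x_{j-1})^2 .$$
Summing over $i$ proves the upper bound.

For the lower bound, put
$$e_j:=\Delta_j-w_j^2=P_j-P_{j-1},\qquad E_i:=\sum_{j=i-m}^i|e_j|,\qquad D_i:=\Delta_i-\Delta_{i-1}.$$
For $i-m\le j\le i$ we have $|P_j-P_i|\le E_i$. Proposition 4.3 therefore yields
$$\kappa P_i-2E_i\le\Delta_j\le4(P_i+E_i).$$
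There are two cases for each $i\ge1$.

- If $E_i\le\kappa P_i/4$, these $\Delta_j$ lie in $[\kappa P_i/2,5P_i]$. In particular they are positive, so $i>m$. By Corollary 4.5, $\Delta_i=\sum_lA_{il}\Delta_l+e_i$ with $A_{i,i-1}\ge c(m,10/\kappa)$.
- If $E_i>\kappa P_i/4$, then $|D_i|\le20E_i/\kappa$. Here we use the trivial relation $\Delta_i=\Delta_{i-1}+D_i$.

In both cases the relation has the form required in Lemma A.2, with a remainder bounded by $CE_i$. That lemma provides $\lambda\in(0,1)$, depending only on $m$, such that
$$|D_i|\le C\sum_{l=1}^i\lambda^{i-l}|e_l|.\tag{4.6}$$

It remains to pass to square roots. Let $h_0:=0$ and $h_i:=\max(\Delta_i,\lambda h_{i-1})$. Then $h_i\ge\lambda^{i-l}h_l$ for $l\le i$, and $w_l^2\le s_l\le Ch_l$. Hence $|e_l|\le C\sqrt{h_l}\,|w_l-x_l|$, and (4.6) gives
$$\frac{|D_i|}{\sqrt{h_i}}\le C\sum_{l=1}^i\lambda^{(i-l)/2}|w_l-x_l|.$$
By Young's inequality,
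$$\sum_{i=1}^nD_i^2/h_i\le C\sum_{i=1}^n(w_i-x_i)^2.\tag{4.7}$$

If $h_i=\Delta_i$, then $(x_i-x_{i-1})^2\le D_i^2/h_i$. The other indices form maximal runs $j+1,\dots,j+k$ with $h_j=\Delta_j$. Within such a run, $\Delta_{j+l}<h_{j+l}=\lambda^l\Delta_j$. The run therefore contributes at most $\Delta_j/(1-\lambda)$ to $R_{t_n}$, whereas $D_{j+1}^2/h_{j+1}\ge(1-\lambda)^2\Delta_j$. Altogether,
$$R_{t_n}\le(1-\lambda)^{-3}\sum_{i=1}^nD_i^2/h_i,$$
and (4.7) completes the proof. ∎

*Proof of Theorem 3.3 and Corollary 3.5.* Let $Y$ be invertible, with any $m\ge1$. The $\varepsilon_i$ are orthonormal, so Theorem 3.1(i) gives, for arbitrary weights $v_i$,
$$\bigg|\,\Big\|\sum_{0<t_i\le t}v_i\varepsilon_i-L_t\Big\|-\Big(\sum_{0<t_i\le t}(v_i-w_i)^2\Big)^{1/2}\bigg|\le C_Y\sqrt\delta.\tag{4.8}$$
This proves Corollary 3.5(i). Taking $v_i=\sqrt{\Delta_i}$ and applying Theorem 4.1 gives (3.1). For $m=1$ we have $\bar L=\hat L$, and Theorem 3.1(ii) excludes convergence for non-invertible $Y$. This proves Theorem 3.3.

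If the same weights work for $m=1$ and for $m=2$, then the two corresponding sequences $(w_i)$ are asymptotically equal in $\ell^2$. Theorem 4.1 forces $R_t\to0$. Conversely, if $R_t\to0$, then $v_i=\sqrt{\Delta_i}$ works for every $m$. ∎

*Proof of Theorem 3.4.* The case $m=1$ is contained in Theorem 3.1, so let $m\ge2$. By (4.8), (2.2) and (2.4),
$$\mathbb E(\bar L_t-L_t)^2=2t-2\sum_{0<t_i\le t}w_i\sqrt{\Delta_i}+O(\sqrt\delta).$$
Proposition 4.3 gives $w_i\ge\sqrt{\kappa\Delta_i}$, and the bound follows.

For sampling in bursts, the steps of length $\delta^2$ have total length $O(\delta)$. By the Cauchy–Schwarz inequality they contribute $O(\sqrt\delta)$ to the sum. Every other step $\Delta_i$ follows a complete burst, so $P_{i-1}\le(m-1)\delta^2$ by (2.4). Then (2.2) and (4.3) give
$$\kappa\Delta_i\le w_i^2\le\kappa\Delta_i+(m-1)\delta^2 .$$
Hence the sum tends to $t\sqrt\kappa$. ∎

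## A Proof of Theorem 3.1 and auxiliary results

Put $\Gamma(t):=g(t-\cdot)\in L^2(\mathbb R)$. Let $Q_i$ be the orthogonal projection onto the closed span of $\{\Gamma(t):t\in\mathcal T,\ t<t_i\}$. Then $\varepsilon_i=\int\psi_i\,dL$, where $\psi_i$ is the unit vector in the direction of $(I-Q_i)\Gamma(t_i)$. Let $\chi$ equal $g^{(m)}$ on $(0,\infty)$ and vanish elsewhere. The functions $\varphi_i$ and $N_j$ are extended to $\mathbb R$ by zero.

*Proof of Theorem 3.1.* (i) Constants may depend on $a$, $b$ and $T$. Since $\|\hat L_t-L_t\|\le2\sqrt T$, we may assume that $\delta$ is small. We show that $\psi_i$ is close to $\varphi_i$.

For locally integrable $f$ vanishing on $(T,\infty)$, define
$$(\mathcal Kf)(x):=\int_x^\infty\chi(y-x)f(y)\,dy .$$
Taylor's formula and (2.1) give, on the whole real line,
$$(I+\mathcal K)k_t=(m-1)!\,\Gamma(t).\tag{A.1}$$

Let $i\ge m$ and $\tilde\varphi_i:=\sum_{j=m}^i\varphi_{ij}N_j$. For $j\ge m$ the knots of $N_j$ are distinct sampling times. Thus $N_j$ is, on all of $\mathbb R$, a linear combination of $k_{t_{j-m}},\dots,k_{t_j}$ whose last coefficient is positive. Also $\varphi_{ii}>0$. By (A.1), the vector
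$$f_i:=(I-Q_i)(I+\mathcal K)\tilde\varphi_i$$
is a positive multiple of $\psi_i$. Since $\varphi_i$ and $\psi_i$ are unit vectors,
$$\tfrac12\|\psi_i-\varphi_i\|\le\|f_i-\varphi_i\|\le\|\tilde\varphi_i-\varphi_i\|+\|(I-Q_i)\mathcal K\tilde\varphi_i\|+\|Q_i\varphi_i\|.\tag{A.2}$$
We estimate the three terms with the help of
$$\Lambda_i:=\sum_{j=1}^i\gamma^{i-j}\sqrt{(i-j+m)s_j}.$$
Young's inequality gives $\sum_i\Lambda_i^2\le C\sum_js_j\le C$.

The first term in (A.2) is at most $C\gamma^i$, by Lemma 2.1 and $\|N_j\|^2\le s_j$.

For the second term, write $\mathcal K\tilde\varphi_i=\int_0^{t_i}\tilde\varphi_i(y)\chi(y-\cdot)\,dy$. Lemmas A.1 and 2.1 bound it by $C\sqrt\delta\,\|\tilde\varphi_i\|_{L^1}\le C\sqrt\delta\,\Lambda_i$.

For the third term, let $v$ be a finite linear combination of the $\Gamma(t)$ with $t\in\mathcal T$ and $t<t_i$. By (A.1), $v=(I+\mathcal K)f$ on $(0,T)$ for some $f\in S_{i-1}$. On $L^2(0,T)$, the operator $\mathcal K$ is a Volterra operator with bounded kernel. So $I+\mathcal K$ is boundedly invertible there, and $\|f\|\le C\|v\|$. For $x$ in the support of $N_j$, $j\le i$, we get
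$$|\mathcal Kf(x)|\le C\sqrt{t_i-x}\,\|v\|\le C\sqrt{(i-j+m)\delta}\,\|v\|.$$
Since $\varphi_i\perp f$, Lemma 2.1 yields
$$|\langle\varphi_i,v\rangle|=|\langle\varphi_i,\mathcal Kf\rangle|\le C\sqrt\delta\,\Lambda_i\|v\|.$$
Hence $\|Q_i\varphi_i\|\le C\sqrt\delta\,\Lambda_i$.

We have shown that
$$\|\psi_i-\varphi_i\|\le C\big(\gamma^i+\sqrt\delta\,\Lambda_i\big).$$
After enlarging $C$, this also holds for $i<m$. Using $w_i^2\le m\delta$ and $\sum_iw_i^2\le T$, we obtain
$$\sum_i|w_i|\,\|\psi_i-\varphi_i\|\le C\sqrt\delta .$$
Finally, let $t_n$ be the last sampling time not exceeding $t$. By (2.4),
$$\Big\|\sum_{i=1}^nw_i\varphi_i-\mathbf 1_{(0,t]}\Big\|^2=P_n+t-t_n\le m\delta .$$
The last two displays prove (i).

(ii) Let $b(z)=0$ with $\Re z>0$, and put $h(x):=e^{z(x-t)}\mathbf 1_{\{x\le t\}}$, which is square integrable. For $s\le t$,
$$\int g(s-x)h(x)\,dx=e^{z(s-t)}\,b(z)/a(z)=0 .$$
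On the other hand, $\int_0^th=(1-e^{-zt})/z\ne0$. So $\mathbf 1_{(0,t]}$ does not lie in the closed span of $\{\Gamma(s):s\le t\}$. ∎

The first auxiliary result is the only place where part (i) uses invertibility.

**Lemma A.1.** *Let $Y$ be invertible. For sufficiently small $\delta$, every $\delta$-fine scheme satisfies*
$$\|(I-Q_i)\chi(y-\cdot)\|\le C\sqrt\delta,\qquad i\ge1,\quad0\le y\le t_i,$$
*where $C$ depends only on $a$ and $b$.*

*Proof.* The Laplace transform of $\chi$ is
$$\frac{z^mb(z)}{a(z)}-1=\frac{z^mb(z)-a(z)}{b(z)}\cdot\frac{b(z)}{a(z)},$$
and $z^mb-a$ has degree less than $p$. Polynomial division therefore gives
$$\chi(y-\cdot)=\sum_{l<m}\beta_l\,\Gamma^{(l)}(y)+\int_0^\infty\eta(v)\,\Gamma(y-v)\,dv$$
with constants $\beta_l$. The function $\eta$ decays exponentially, because all zeroes of $b$ have negative real part. By (2.1), $\Gamma$ is $m-1$ times continuously differentiable in $L^2(\mathbb R)$, and both $\Gamma$ and $\Gamma^{(m-1)}$ are Hölder continuous of order $1/2$.

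For $k=1,\dots,m$ choose $y_k\in\mathcal T\cap[y-2k\delta,\,y-(2k-1)\delta]$. Then $y_k<t_i$ and
$$\Gamma(y_k)=\sum_{l<m}\frac{(y_k-y)^l}{l!}\Gamma^{(l)}(y)+O(\delta^{m-1/2}).$$
The numbers $(y_k-y)/\delta$ lie in $[-2m,-1]$ and are at least one apart. Their Vandermonde matrix thus has a uniformly bounded inverse. Applying $I-Q_i$ gives
$$\|(I-Q_i)\Gamma^{(l)}(y)\|\le C\delta^{m-l-1/2}\le C\sqrt\delta,\qquad l<m.$$

For $0\le v\le1/\delta-2\delta$ there is a sampling time in $[y-v-2\delta,\,y-v-\delta]$. Hence $\|(I-Q_i)\Gamma(y-v)\|\le C\sqrt\delta$. The integral over larger $v$ is exponentially small in $1/\delta$. ∎

The second result is proved by the classical coupling method of renewal theory (Lindvall, 1992).

**Lemma A.2.** *Suppose that real numbers $y_0,\dots,y_n$ satisfy*
$$y_i=\sum_{l=0}^iA_{il}y_l+e_i,\qquad1\le i\le n,$$
*where $\sum_lA_{il}=1$, $0\le A_{il}\le C_0\gamma^{i-l}$ and $A_{i,i-1}\ge c_0>0$. Then*
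$$|y_i-y_{i-1}|\le C\sum_{l=1}^i\lambda^{i-l}|e_l|,$$
*with $C$ and $\lambda\in(0,1)$ depending only on $c_0$, $C_0$ and $\gamma$.*

*Proof.* Move $A_{ii}y_i$ to the left and divide by $1-A_{ii}\ge c_0$. This changes only the constants, so we may assume that $A_{ii}=0$.

Place two particles at $i$ and $i-1$. At each step the higher one jumps, from $l$ to $l'$ with probability $A_{ll'}$. Stop when they meet, at a site $\zeta\ge0$. The higher position decreases strictly, so at most one jump starts from each site, and none starts from a site $l\le\zeta$. Inserting the recursion at each jump gives
$$|y_i-y_{i-1}|\le\sum_{l=1}^i|e_l|\,\mathbb P(\zeta<l).$$
It remains to show that $i-\zeta$ has an exponential tail.

Divide the steps into rounds, each lasting until the higher particle reaches or passes the lower one. Let $\omega_s$ be the gap after round $s$, with $\omega_0=1$ and $\omega_s=0$ after the meeting. Then $i-\zeta=\sum_{s\ge0}\omega_s$. Summing over the possible last jumps of a round gives the first of the bounds
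$$\mathbb P(\omega_{s+1}\ge k\mid\text{past})\le C_1\gamma^k,\qquad\mathbb P(\omega_{s+1}=0\mid\text{past})\ge c_0^{\,\omega_s}.$$
The second follows by considering unit jumps only.

Together they show that, whatever the past, the particles meet within the next two rounds with probability at least some $c_1>0$. The first bound also gives $\mathbb E(\gamma^{-\omega_{s+1}/2}\mid\text{past})\le C_2$. Thus, for all $s$ and $k$,
$$\mathbb P(i-\zeta>k)\le(1-c_1)^s+C_2^{2s}\gamma^{(k-1)/2}.$$
Taking $s=\lfloor c_2k\rfloor$ with a sufficiently small $c_2>0$ completes the proof. ∎
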